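# A Sharp Rank Threshold for Estimating the Range in Spatial Low-Rank Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank models serve as computational substitutes for Matérn fields, and their parameters are reported with confidence intervals. On a fixed domain of dimension $d=2$ or $3$, however, the range of a Matérn field cannot be estimated consistently. This paper determines when the range of its predictive process can. With smoothness $\nu$, $N$ noisy observations and $m$ knots, both quasi-uniform in a convex domain, a consistent estimator exists if and only if $\Lambda=N/m^{(2\nu+d+1)/d}\to\infty$. The maximum likelihood estimator then attains the minimax rate $\Lambda^{-1/2}$. The exponent reflects a boundary effect: in the plane, discarding any fixed strip along the boundary costs a factor of at least order $\sqrt m$ in $\Lambda$. The estimator is asymptotically mixed normal. Intervals based on the observed information are valid, whereas those based on the expected information undercover at every level.

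## 1 Introduction

Satellites and sensor networks sample fixed regions so densely that exact Gaussian likelihoods are out of reach. A standard remedy is the predictive process (Banerjee et al., 2008), which replaces a random field by its kriging interpolant from $m$ knots. The resulting model inherits the parameters of the parent field, and their estimates are usually read as estimates for the parent.

Shi et al. (2025) developed decentralized maximum likelihood estimation for such models, together with an asymptotic theory. Under operator-norm conditions, they show that the kernel parameters are estimated at rate $m^{-1/2}$, with a normal limit after standardization by the expected information. Their main example is the Matérn predictive process. For precipitable water over the United States, their interval determines the range to about $\pm3\%$, but the standard deviation only to about $\pm15\%$.

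Such precision is surprising. Matérn fields with different ranges and the same microergodic parameter have equivalent laws on a bounded domain when $d\le3$ (Zhang, 2004). The fixed-domain theory now covers estimated ranges, nuggets and efficiency (Kaufman and Shaby, 2013; Tang et al., 2021; Castruccio, 2026), and in these dimensions the Matérn range remains inestimable throughout. It is estimable for the analytic squared exponential kernel (Qaqish et al., 2026). All of these results concern stationary fields of infinite rank. Work on low-rank approximations has studied the quality of the approximate likelihood (Stein, 2014) and of prediction (Song et al., 2022).

We ask whether reducing the rank makes the range estimable, and for which ranks. We are not aware of an earlier treatment of this question.

The answer depends on how fast the span of the kriging weights turns as the range varies. The closest earlier results are those of Stein (1990, 1999) on kriging with an incorrect covariance, whose explicit rates concern intervals and infinite lattices. Johnson (2001) showed that a smooth boundary limits surface splines of integer order $k$ to $L^2$ approximation order $k+1/2$; see Karvonen et al. (2025) for general superconvergence theory. The same half order appears here. We must establish it for a whole random field, and show that no change of coefficients can imitate a change of range.

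There are three contributions. First, we find the exact consistency threshold and the minimax rates, for every smoothness and all quasi-uniform designs. Second, we show that in the plane the information about the range comes from the edge of the domain. Third, we prove a mixed normal limit and determine which Wald intervals are valid.

Section 2 introduces the model, Section 3 states the theory, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 The Matérn Predictive Process

Fix $\nu>0$ and put $\alpha=\nu+d/2$. Let $c_\kappa$ be the function on $\mathbb R^d$ with Fourier transform
$$\hat c_\kappa(\omega)=(\kappa^2+|\omega|^2)^{-\alpha}.$$
Then $\phi c_\kappa$ is the Matérn covariance with range $\beta=\sqrt{2\nu}/\kappa$ and variance $\sigma^2=c_1(0)\phi\kappa^{-2\nu}$. The microergodic parameter is $\phi$.

Given knots $S=\{x_1,\dots,x_m\}$ and sites $X=\{s_1,\dots,s_N\}$, define
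$$K(\kappa)=\big(c_\kappa(x_i-x_j)\big)_{ij},\qquad B(\kappa)=\big(c_\kappa(s_i-x_j)\big)_{ij}\,K(\kappa)^{-1}.$$
We consider the centered model
$$z=B(\kappa)\eta+\varepsilon,\qquad \eta\sim\mathcal N_m(0,\phi K(\kappa)),\quad \varepsilon\sim\mathcal N_N(0,\tau^2I),\tag{1}$$
with $\eta$ and $\varepsilon$ independent. The parameter $\theta=(\kappa,\phi,\tau^2)$ has true value $\theta_*$. The maximum likelihood estimator (MLE) $\hat\theta$ is any global minimizer over $\Theta$ of the negative log-likelihood $\mathcal L$.

### 2.2 Challenges on a Fixed Domain

Shi et al. (2025) assume that $m=o(N)$ and $\|B\|_{\rm op}=O(1)$. For quasi-uniform designs on a fixed domain, $m=o(N)$ forces $\|B\|_{\rm op}^2\gtrsim N/m\to\infty$ (Lemma 4), so their theory does not apply.

Even exact knowledge of $\eta$ gives only bounded information about $\kappa$. Any further information must come from the constraint that the signal lies in the column space of $B(\kappa)$. As $m$ grows, the spaces for different $\kappa$ approach each other, and we need the exact order of their separation.

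## 3 Theory

We first quantify this separation (Theorem 1). We then derive lower bounds for all estimators (Theorem 2), matching results for the MLE (Theorem 3), and the consequences for confidence intervals (Theorem 4 and Corollary 1).

Primes and superscripts $(j)$ denote derivatives in $\kappa$. Let $\Pi(\kappa)$ be the orthogonal projection onto the column space of $B(\kappa)$, and set
$$h=m^{-1/d},\qquad \Lambda=Nh^{2\nu+d+1},\qquad \bar B(\kappa,\lambda)=\frac{B(\lambda)-B(\kappa)}{\lambda-\kappa},$$
with $\bar B(\kappa,\kappa)=B'(\kappa)$. All bounds hold for sufficiently large $m$, with constants independent of $N$, $m$ and the parameter values.

**Assumption 1.** The domain $D\subset\mathbb R^d$ is bounded, open and convex, $d\in\{2,3\}$, and $\nu$ is known. The set $\Theta\subset(0,\infty)^3$ is a compact rectangle with $\theta_*$ in its interior.

**Assumption 2.** The sets $S,X\subset\bar D$ satisfy $N\ge m\to\infty$ and are quasi-uniform. That is, for a fixed $q>0$ and either set, of cardinality $k$, distinct points are at least $qk^{-1/d}$ apart and every point of $D$ is within $k^{-1/d}/q$ of the set.

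**Remark 1.** Both assumptions hold throughout. Regular and jittered grids on a rectangle are examples. Knots may lie on the boundary and may coincide with sites.

**Theorem 1 (Sensitivity of the Basis).** *Uniformly over inverse ranges $\kappa,\lambda$ allowed by $\Theta$:*

*(a) For each $j\ge1$, $\|B^{(j)}(\kappa)K(\lambda)^{1/2}\|_F^2\lesssim\Lambda$.*

*(b) If $N/m\to\infty$, the two largest singular values of $\{I-\Pi(\kappa)\}\bar B(\kappa,\lambda)K(\lambda)^{1/2}$ are $\gtrsim\Lambda^{1/2}$.*

*(c) If $d=2$ and $B_0$ consists of the rows of $B$ for the sites in a fixed compact set $D_0\subset D$, then $\|B_0'(\kappa)K(\lambda)^{1/2}\|_F^2\lesssim h\Lambda$.*

By (a) and (b), two of the $m$ latent directions already carry a fixed share of the total sensitivity. Hence the information about $\kappa$ obeys no law of large numbers.

**Theorem 2 (Lower Bounds).** *(a) There is $c>0$ such that every estimator $\tilde\kappa$ satisfies*
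$$\sup_{\theta\in\Theta}\mathbb P_\theta\{|\tilde\kappa-\kappa|\ge c(1+\Lambda)^{-1/2}\}\ge1/4 .$$
*The same holds for $\phi$ with rate $m^{-1/2}$, and for $\sigma^2$ with rate $m^{-1/2}+(1+\Lambda)^{-1/2}$. If $\liminf\Lambda<\infty$, neither $\kappa$ nor $\sigma^2$ has a consistent estimator, even when $\phi$ and $\tau$ are known.*

*(b) If $d=2$ and only the observations in a fixed compact set $D_0\subset D$ are used, then (a) holds with $h\Lambda$ in place of $\Lambda$.*

**Theorem 3 (Rates and Mixed Normality).** *If $\Lambda\to\infty$, then, uniformly in $\theta_*$,*
$$\hat\kappa-\kappa_*=O_{\mathbb P}(\Lambda^{-1/2}),\qquad \hat\phi-\phi_*=O_{\mathbb P}(m^{-1/2}),\qquad \hat\sigma^2-\sigma_*^2=O_{\mathbb P}(m^{-1/2}+\Lambda^{-1/2}).$$
*For fixed $\theta_*$, let $\mathcal J=\tau_*^{-2}\|\{I-\Pi(\kappa_*)\}B'(\kappa_*)\eta\|^2$. Then*
$$\mathcal J^{1/2}(\hat\kappa-\kappa_*)=\xi+o_{\mathbb P}(1),$$
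*where $\xi$ is standard normal and independent of $\eta$.*

Thus the range is consistently estimable exactly when $\Lambda\to\infty$, and all three rates are minimax. In the plane, the condition is $N\gg m^{\nu+3/2}$; for the exponential covariance it is $m=o(\sqrt N)$. The rate for the range can be either slower or faster than $m^{-1/2}$.

In the planar regime $m^{\nu+3/2}\ll N\lesssim m^{\nu+2}$, the MLE is consistent, but no estimator remains so after an arbitrarily thin fixed strip along $\partial D$ is discarded.

**Remark 2.** The rank usually associated with rate-optimal prediction of the parent is $m\asymp N^{d/(2\nu+d)}$. At that rank and above, $\Lambda\to0$. The range is therefore estimable only at polynomially smaller ranks.

Let $\mathcal I(\theta)$ be the expected Fisher information and $V(\theta)=1/[\mathcal I(\theta)^{-1}]_{\kappa\kappa}$. Write $\Phi$ for the standard normal distribution function.

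**Theorem 4 (Confidence Intervals).** *Suppose $\Lambda\to\infty$.*

*(a) $\{\partial_\kappa^2\mathcal L(\hat\theta)\}^{1/2}(\hat\kappa-\kappa_*)\rightsquigarrow\mathcal N(0,1)$.*

*(b) $V(\theta)\asymp\Lambda$ on $\Theta$. For every $t>0$, the interval $\mathrm{CI}_t=\hat\kappa\pm tV(\hat\theta)^{-1/2}$ satisfies*
$$\limsup\,\mathbb P(\kappa_*\in\mathrm{CI}_t)<2\Phi(t)-1 .$$

Shi et al. (2025) offer the expected information and the Hessian as alternative ways to obtain standard errors. On a fixed domain, only the Hessian gives the nominal coverage for the range.

Since this information is created by the rank reduction, it should not be attributed to the parent. Fix $\phi$ and $\tau$, and let $\mathbb Q_\kappa$ be the law of noisy observations at $X$ of the full Matérn field.

**Corollary 1.** *If $\Lambda\to\infty$, then $\int\mathbb Q_\kappa(\kappa\in\mathrm{CI}_t)\,d\kappa\to0$ for every $t$, where the integral is over the values of $\kappa$ allowed by $\Theta$.*

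## 4 Conclusion

A predictive process can identify a parameter that its parent field cannot. For the Matérn range, this happens exactly when $N\gg m^{(2\nu+d+1)/d}$. The information is random, and in the plane it comes from the boundary. A narrow interval for the range may therefore reflect the choice of rank.

The results are asymptotic and have not been examined numerically here. They assume a known mean and smoothness and quasi-uniform knots, which excludes knots sampled independently at random. We have not proved that the interior bound in Theorem 2(b) is attained. The behavior of $\hat\kappa$ under the parent law also remains open.

## References

- Arcangéli, R., López de Silanes, M. C. and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107.
- Banerjee, S., Gelfand, A. E., Finley, A. O. and Sang, H. (2008). Gaussian predictive process models for large spatial data sets. *J. R. Stat. Soc. B* 70.
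- Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.
- Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Golub, G. H. and Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10.
- Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Springer.
- Johnson, M. J. (2001). The $L_2$-approximation order of surface spline interpolation. *Math. Comp.* 70.
- Karvonen, T., Santin, G. and Wenzel, T. (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.
- Kaufman, C. G. and Shaby, B. A. (2013). The role of the range parameter for estimation and prediction in geostatistics. *Biometrika* 100.
- Nitsche, J. A. and Schatz, A. H. (1974). Interior estimates for Ritz–Galerkin methods. *Math. Comp.* 28.
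- Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.
- Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152.
- Shi, J., Abdulah, S., Sun, Y. and Genton, M. G. (2025). Decentralized inference for spatial data using low-rank models. arXiv:2502.00309.
- Song, Y., Dai, W. and Genton, M. G. (2022). Large-scale low-rank Gaussian process prediction with support points. arXiv:2207.12804.
- Stein, M. L. (1990). Bounds on the efficiency of linear predictions using an incorrect covariance function. *Ann. Statist.* 18.
- Stein, M. L. (1999). Predicting random fields with increasing dense observations. *Ann. Appl. Probab.* 9.
- Stein, M. L. (2014). Limitations on low rank approximations for covariance matrices of spatial data. *Spat. Stat.* 8.
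- Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *J. R. Stat. Soc. B* 83.
- Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99.

# Supplementary Material

## S1 Proof of Theorem 1

**Notation.** Assume $0\in D$ and put $D_t=e^{-t}D$ for $t>0$. Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and note that $\alpha>1$. Let $|f|_D$ be the $L^2(D)$ norm. For a finite set $Y$, let $|f|_Y^2$ be the average of $f^2$ over $Y$.

For fixed $\kappa$, equip $H=H^\alpha(\mathbb R^d)$ and its dual $G=H^{-\alpha}(\mathbb R^d)$ with the norms
$$\|f\|_H^2=(2\pi)^{-d}\int|\hat f|^2/\hat c_\kappa,\qquad \|g\|^2=(2\pi)^{-d}\int\hat c_\kappa|\hat g|^2 .$$
Their pairing is $\langle g,f\rangle$, and $g\mapsto c_\kappa*g$ is an isometry of $G$ onto $H$. The norms for different $\kappa$ are uniformly equivalent. Since $\|\sum a_i\delta_{x_i}\|^2=a^\top K(\kappa)a$, we have $K(\kappa)\asymp K(\lambda)$.

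For $Y\subset\mathbb R^d$, let $G_Y$ be the closed span of $\{\delta_x:x\in Y\}$, and let $P_Y$ be the orthogonal projection onto it. The function $c_\kappa*(I-P_Y)g$ vanishes on $\bar Y$. Both $G_S$ and $L^2(D)$, extended by zero, are contained in $G_D$.

Let $T_j$ $(j\ge1)$ and $T_{\kappa\lambda}$ be the Fourier multipliers with symbols
$$\frac{\partial_\kappa^j\hat c_\kappa}{\hat c_\kappa}\qquad\text{and}\qquad\frac{\hat c_\lambda-\hat c_\kappa}{(\lambda-\kappa)\hat c_\kappa},$$
with $T_{\kappa\kappa}=T_1$. The letter $T$ denotes any of these. Its symbol $b$ is real and even, and $|\partial^\gamma b|\lesssim\langle\omega\rangle^{-2-|\gamma|}$. For $T_{\kappa\lambda}$, we have $|\omega|^2b(\omega)\to-\alpha(\kappa+\lambda)\neq0$ at infinity.

We use three standard facts about operators with symbols in $S^k_{1,0}$ (Hörmander, 1985, §18.1):

- Such an operator $L$ maps $H^s$ boundedly into $H^{s-k}$.
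- Its commutator with $\chi\in C_c^\infty$ has order $k-1$.
- If $\chi_1\in C_c^\infty$ equals one near $\operatorname{supp}\chi$, then $(1-\chi_1)L\chi$ and $\chi L(1-\chi_1)$ are smoothing, meaning bounded from $H^{-M}$ to $H^M$ for every $M$.

**Proof of (a).** For $f\in L^2(D)$, Lemma 4(i) gives
$$\|(I-P_S)f\|^2=\langle f,c_\kappa*(I-P_S)f\rangle\lesssim h^\alpha|f|_D\,\|(I-P_S)f\|.$$
Applying $I-P_S$ to the splitting in Lemma 2 with $t=h$ therefore yields
$$\|(P_D-P_S)T\|_{\rm HS}^2\lesssim h,\tag{S1}$$
where HS denotes the Hilbert–Schmidt norm. Also, by Lemma 4(i), (ii) and $N\ge m$,
$$|u|_D+|u|_X\lesssim h^\alpha\|u\|_H\quad\text{whenever }u\in H\text{ vanishes on }S.\tag{S2}$$

For $g=\sum a_i\delta_{x_i}$, put $u_g=c_\kappa*(P_D-P_S)T_jg$. On $\bar D$, this is the kriging error of the function $(\partial_\kappa^jc_\kappa)*g$. It vanishes on $S$, and its vector of values on $X$ is $\{(BK)^{(j)}-BK^{(j)}\}a$. Summing $N|u_g|_X^2$ over an orthonormal basis of $G_S$, we obtain from (S1) and (S2)
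$$\Big\|\sum_{i=1}^j\binom jiB^{(i)}K^{(j-i)}K^{-1/2}\Big\|_F^2\lesssim Nh^{2\alpha+1}=\Lambda .$$
The term $i=j$ is $B^{(j)}K^{1/2}$. Lemma 1, induction on $j$ and $K(\kappa)\asymp K(\lambda)$ give (a).

**Proof of (b).** Let $T=T_{\kappa\lambda}$, and take $Q$ and $F$ from Lemma 3. The knots become dense, so $P_Sg\to g$ for each $g\in G_D$, uniformly in $\kappa$. Only finitely many spaces $F$ occur. Hence, for large $m$, the space $P_SF$ is two-dimensional and $Q(g)\gtrsim\|g\|^2$ on it.

Take $g\in P_SF$ with $\|g\|=1$, and any $\mu=\sum a_i\delta_{x_i}$. Put
$$u=c_\kappa*(P_DTg-\mu),\qquad \rho=h^{-\alpha}|u|_D+h^2 .$$
On $\bar D$ we have $u=c_\kappa*Tg-c_\kappa*\mu$, and $\|c_\kappa*Tg\|_{H^{\alpha+2}}\lesssim1$. Lemma 5(i) gives $h^\nu\|a\|\lesssim\rho$. Lemmas 3 and 5(ii), with $t=\delta_0h$, then give
$$h^{1/2}\lesssim\|(I-P_{D_t})P_DTg\|\le\|u\|_H+\|(I-P_{D_t})\mu\|\lesssim\|u\|_H+\rho .\tag{S3}$$

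Next, $\|u\|_H^2=\langle P_DTg,u\rangle-\langle\mu,u\rangle$. Bound the first term by Lemma 2 with $t=\delta h$, where $0<\delta\le1$. Bound the second by $\|a\|\sqrt m\,|u|_S$ and Lemma 4(ii). This gives
$$\|u\|_H^2\lesssim(\delta h)^{1/2}(\|u\|_H+\delta^{-\alpha}\rho)+\rho(\rho+\|u\|_H),$$
and hence $\|u\|_H\lesssim(\delta h)^{1/2}+\delta^{-\alpha}\rho$.

For a small fixed $\delta$, combining this with (S3) yields $h^{1/2}+\|u\|_H\lesssim\rho$. Since $h^2=o(h^{1/2})$,
$$h^{\alpha+1/2}+h^\alpha\|u\|_H\lesssim|u|_D .$$
Lemma 4(i) for the sites now gives $|u|_D\lesssim|u|_X+(m/N)^{\alpha/d}|u|_D$. As $N/m\to\infty$, we conclude that $N|u|_X^2\gtrsim\Lambda$ for every $\mu$.

Let $w$ be the coefficient vector of $g$. The values of $c_\kappa*Tg$ on $X$ equal $\bar BK(\lambda)w$ modulo the column space of $B(\kappa)$, and the values of $c_\kappa*\mu$ range over that space. Minimizing over $\mu$ gives $\|(I-\Pi)\bar BK(\lambda)w\|^2\gtrsim\Lambda$. Since $\|K(\lambda)^{1/2}w\|\asymp1$ and $g$ is any unit vector of a two-dimensional space, (b) follows.

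**Proof of (c).** We localize in the manner of Nitsche and Schatz (1974). Choose $\chi,\chi_1\in C_c^\infty(D)$ with $\chi=1$ on the compact set $D_0$ and $\chi_1=1$ near $\operatorname{supp}\chi$. Let $T=T_1$, let $u=u_g$ be as in (a), and put $L=(\kappa^2-\nabla^2)^\alpha$.

The double commutator $R=L\chi^2-2\chi L\chi+\chi^2L$ has order $2\alpha-2$, and $R-\chi_1R\chi_1$ is smoothing. Thus
$$\|\chi u\|_H^2\le\langle Lu,\chi^2u\rangle+C\|\chi_1u\|_{H^{\alpha-1}}^2+C\|u\|_{H^{\alpha-2}}^2 .$$
By (S2) and interpolation, $\|\chi_1u\|_{H^{\alpha-1}}\lesssim h\|u\|_H$. Since $Lu=(P_D-P_S)Lu$, the adjoint of (S1) gives $\|u\|_{H^{\alpha-2}}\asymp\|TLu\|\lesssim h^{1/2}\|u\|_H$.

Because $\chi^2u$ vanishes on $S$,
$$\langle Lu,\chi^2u\rangle=\langle Tg,\chi^2u\rangle-\langle\chi Lf,\chi u\rangle,\qquad f=c_\kappa*(I-P_D)Tg .$$
Here $f=(1-\chi_1)f$, so $|\chi Lf|_D\lesssim\|Tg\|$. Let $M_h$ be the multiplier with symbol $\min(1,h\langle\omega\rangle)^\alpha\ge h^\alpha$. By (S2), $|\chi u|_D\lesssim h^\alpha\|\chi u\|_H$, and therefore $\|M_h^{-1}(\chi^2u)\|_H\lesssim\|\chi u\|_H$. Both pairings on the right are thus $\lesssim\|M_hTg\|\,\|\chi u\|_H$, so
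$$\|\chi u\|_H^2\lesssim\|M_hTg\|^2+h\|u\|_H^2 .$$
Sum over an orthonormal basis of $G_S$. By Lemma 1 and (S1), the sum is at most a constant times
$$\int_{\mathbb R^2}\min(1,h\langle\omega\rangle)^{2\alpha}\langle\omega\rangle^{-4}\,d\omega+h^2\lesssim h^2 .$$
Applying (S2) to $\chi u$ gives $\|B_0'K^{1/2}\|_F^2\lesssim Nh^{2\alpha+2}=h\Lambda$. ∎

## S2 Proofs of Theorems 2–4 and Corollary 1

**Proof of Theorem 2.** Let $\theta_1,\theta_2$ share the same $\tau$. The Kullback–Leibler divergence between the laws of $z$ is at most that between the laws of $(\eta,z)$, which equals
$$\mathrm{KL}\big\{\mathcal N(0,\phi_1K(\kappa_1))\,\|\,\mathcal N(0,\phi_2K(\kappa_2))\big\}+\frac{\phi_1}{2\tau^2}\big\|\{B(\kappa_1)-B(\kappa_2)\}K(\kappa_1)^{1/2}\big\|_F^2 .$$
For comparable covariances $\Sigma_1,\Sigma_2$, the Gaussian divergence is $\lesssim\|\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}\|_F^2$. Lemma 1 and Theorem 1(a) therefore give
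$$\mathrm{KL}(\mathbb P_{\theta_1}\|\mathbb P_{\theta_2})\lesssim m(\phi_1-\phi_2)^2+(1+\Lambda)(\kappa_1-\kappa_2)^2 .$$

Perturb $\kappa$ by a small multiple of $(1+\Lambda)^{-1/2}$, or $\phi$ by a small multiple of $m^{-1/2}$. Either perturbation changes $\sigma^2$ by the same order. Pinsker's inequality and the two-point method give the three risk bounds.

If $\Lambda$ is bounded along a subsequence, so is the divergence between two fixed parameters that differ only in $\kappa$. The inequality $\mathbb P_1(A)+\mathbb P_2(A^c)\ge\frac12e^{-\mathrm{KL}}$ then rules out a consistent test, and hence a consistent estimator. For (b), use Theorem 1(c) in place of Theorem 1(a). ∎

**Proof of Theorem 3.** Note that $N/m=\Lambda h^{-2\nu-1}\to\infty$.

*Part 1: Decompose the likelihood.* With $K_*=K(\kappa_*)$, replace $B,K,\eta$ by $BK_*^{1/2}$, $K_*^{-1/2}KK_*^{-1/2}$ and $K_*^{-1/2}\eta$. This changes neither the model nor $\mathcal J$, and now $K(\kappa_*)=I$. Put $B_*=B(\kappa_*)$, $\Gamma=(B^\top B)^{-1}$ and $B^+=\Gamma B^\top$. Lemmas 1 and 4(iii) and Theorem 1(a) give, for $j\ge1$,
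$$K\asymp I,\qquad\|K^{(j)}\|_F\lesssim1,\qquad\|B^{(j)}\|_F^2\lesssim\Lambda,\qquad\|B^+\|_{\rm op}^2=\|\Gamma\|_{\rm op}\lesssim h/\Lambda .$$
The identities of Golub and Pereyra (1973) read
$$(B^+)'=-B^+B'B^++\Gamma B'^\top(I-\Pi),\qquad \Pi'=(I-\Pi)B'B^++\{(I-\Pi)B'B^+\}^\top .$$
Since $\Gamma=B^+B^{+\top}$, induction gives $\|(B^+)^{(j)}\|_F\lesssim h\Lambda^{-1/2}$ and $\|\Pi^{(j)}\|_F\lesssim h^{1/2}$.

Let $\Omega=\phi K+\tau^2\Gamma\asymp I$, $y=B^+z$ and $\mathrm{RSS}(\kappa)=\|(I-\Pi)z\|^2$. The model covariance is $\tau^2(I-\Pi)+B\Omega B^\top$. Hence, up to a constant,
$$2\mathcal L=(N-m)\log\tau^2+\tau^{-2}\mathrm{RSS}+\ell,\qquad \ell=\log\det(B^\top B)+\log\det\Omega+y^\top\Omega^{-1}y .$$
To bound suprema we use Sobolev embedding on the three-dimensional set $\Theta$. For a smooth random function $Y$ with values in any Euclidean space,
$$\mathbb E\sup_\Theta\|Y\|^2\lesssim\max_{|\gamma|\le2}\sup_\Theta\mathbb E\|\partial^\gamma Y\|^2 .\tag{S4}$$

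*Part 2: Bound the derivatives of $\ell$.* Write $y=W\zeta$, where $\zeta$ is standard normal and $W=[\sqrt{\phi_*}B^+B_*,\ \tau_*B^+]$. The matrix $B^+B_*-I=B^+(B_*-B)$ and its derivatives have Frobenius norm $O(h^{1/2})$. Thus $\|W\|_{\rm op}\lesssim1$, and all $\kappa$-derivatives of $W$ and $\Omega$ have bounded Frobenius norm. Moreover,
$$\Omega-\mathbb Eyy^\top=(\phi-\phi_*)K+(\tau^2-\tau_*^2)\Gamma+R_0(\kappa),\qquad\|R_0\|_F+\|R_0'\|_F\lesssim1 .\tag{S5}$$

The difference $\ell-\mathbb E\ell$ is a centered quadratic form in $\zeta$ with matrix $W^\top\Omega^{-1}W$. Every derivative of this matrix has Frobenius norm $O(\sqrt m)$, and those involving $\kappa$ have norm $O(1)$. By (S4), the corresponding derivatives of $\ell-\mathbb E\ell$ have suprema of the same orders in $L^2(\mathbb P)$.

Direct differentiation gives
$$\partial_\kappa\ell=\operatorname{tr}\{(2\Omega^{-1}B^+B'+\Omega^{-1}\Omega'\Omega^{-1})(\Omega-yy^\top)\}+2y^\top\Omega^{-1}\Gamma B'^\top(I-\Pi)z .$$
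The first factor inside the trace and its $\kappa$-derivative have bounded Frobenius norm. Also,
$$\mathbb E\{(I-\Pi)zy^\top\}=\phi_*(I-\Pi)(B_*-B)(B^+B_*)^\top,$$
so the mean of the last term and its $\kappa$-derivative are $O(h)$. With (S5), we obtain uniformly on $\Theta$
$$|\partial_\kappa\ell|+|\partial_\kappa^2\ell|\le O_{\mathbb P}(1)+C\sqrt m\,(|\phi-\phi_*|+|\tau^2-\tau_*^2|),\tag{S6}$$
where the $O_{\mathbb P}(1)$ term has bounded second moment.

The derivatives in $\phi$ and $\tau^2$ are $\operatorname{tr}\{\Omega^{-1}A\Omega^{-1}(\Omega-yy^\top)\}$, with $A=K$ and $A=\Gamma$ respectively. Therefore, uniformly,
$$\begin{aligned}\partial_\phi\ell&=(\phi-\phi_*)\operatorname{tr}\{(\Omega^{-1}K)^2\}+O(m|\tau^2-\tau_*^2|)+O_{\mathbb P}(\sqrt m),\\ \partial_{\tau^2}\ell&=O(mh)+O_{\mathbb P}(\sqrt m).\end{aligned}\tag{S7}$$

*Part 3: Expand the residual sum of squares.* Put $\Delta=\kappa-\kappa_*$ and $Z(\kappa)=(I-\Pi)\bar B(\kappa,\kappa_*)\eta$. Then
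$$\mathrm{RSS}=\|\varepsilon\|^2-\varepsilon^\top\Pi\varepsilon-2\Delta\,\varepsilon^\top Z+\Delta^2\|Z\|^2 .\tag{S8}$$
The matrix $\bar B$ is an average of $B'$, and $\operatorname{tr}\Pi$ is constant. Hence (S4) gives, for every $j\ge0$,
$$\mathbb E\sup_\kappa\big\{\|Z^{(j)}\|^2+(\varepsilon^\top Z^{(j)})^2\big\}\lesssim\Lambda,\qquad\mathbb E\sup_\kappa(\varepsilon^\top\Pi^{(j+1)}\varepsilon)^2\lesssim1 .\tag{S9}$$

By Theorem 1(b), $\mathbb P\{\|Z(\kappa)\|\le2\delta\Lambda^{1/2}\}\lesssim\delta^2$ for each $\kappa$. By (S9), $\sup\|Z'\|\le(\Lambda/\delta)^{1/2}$ outside an event of probability $O(\delta)$. A union bound over a grid of mesh $\delta^{3/2}$ gives
$$\mathbb P\Big\{\inf_\kappa\|Z(\kappa)\|\le\delta\Lambda^{1/2}\Big\}\lesssim\delta^{1/2},\qquad0<\delta<1 .\tag{S10}$$
This is the step that needs two singular values.

*Part 4: Bound $\hat\tau$ and $\hat\phi$.* By (S8) and (S9), $\mathrm{RSS}=(N-m)\tau_*^2+O_{\mathbb P}(\sqrt N+\Lambda)$ uniformly. With (S7),
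$$2\tau^4\partial_{\tau^2}\mathcal L=(N-m)(\tau^2-\tau_*^2)+O_{\mathbb P}(\sqrt N+\Lambda+mh).$$
The remainder is $O_{\mathbb P}(N/\sqrt m)$, because $\Lambda\le N/m$ and $mh/N=h^{2\nu+2}/\Lambda\lesssim h^{d/2}$. Since $\Theta$ is a rectangle, $(\hat\tau^2-\tau_*^2)\,\partial_{\tau^2}\mathcal L(\hat\theta)\le0$. Hence $\hat\tau^2-\tau_*^2=O_{\mathbb P}(m^{-1/2})$.

The same argument for $\phi$, using (S7) and $\operatorname{tr}\{(\Omega^{-1}K)^2\}\asymp m$, gives $\hat\phi-\phi_*=O_{\mathbb P}(m^{-1/2})$. Consequently, the bound (S6) at $(\hat\phi,\hat\tau^2)$ is $O_{\mathbb P}(1)$ uniformly in $\kappa$.

*Part 5: Combine the results.* By (S6), (S8) and (S9),
$$0\ge2\hat\tau^2\{\mathcal L(\hat\theta)-\mathcal L(\kappa_*,\hat\phi,\hat\tau^2)\}\ge\hat\Delta^2\inf_\kappa\|Z\|^2-|\hat\Delta|\,O_{\mathbb P}(\Lambda^{1/2}).$$
With (S10), this gives $\hat\Delta=O_{\mathbb P}(\Lambda^{-1/2})$, and the rate for $\hat\sigma^2$ follows. All bounds so far are uniform in $\theta_*\in\Theta$.

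Let $Z_*=Z(\kappa_*)$, so that $\|Z_*\|^2=\tau_*^2\mathcal J$. Differentiating (S8) and using the rate for $\hat\Delta$,
$$\begin{aligned}\hat\tau^2\partial_\kappa\mathcal L(\hat\theta)&=\hat\Delta\|Z_*\|^2-\varepsilon^\top Z_*+O_{\mathbb P}(1),\\ \hat\tau^2\partial_\kappa^2\mathcal L(\hat\theta)&=\|Z_*\|^2+O_{\mathbb P}(\Lambda^{1/2}).\end{aligned}\tag{S11}$$
Since $\theta_*$ is interior, the first expression vanishes with probability tending to one. By (S10), the stated expansion holds with $\xi=\varepsilon^\top Z_*/(\tau_*\|Z_*\|)$. Conditionally on $\eta$, this variable is standard normal. ∎

**Proof of Theorem 4.** By (S10) and (S11), $\partial_\kappa^2\mathcal L(\hat\theta)/\mathcal J\to1$ in probability, which proves (a).

For (b), note that $V^{1/2}$ is the $L^2$ distance from the score for $\kappa$ to the span of the other two scores. By (S6), (S8) and (S9), the score for $\kappa$ at the true parameter is $\tau_*^{-2}\varepsilon^\top Z_*$ plus a term bounded in $L^2$.

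Changing the sign of $\{I-\Pi(\kappa_*)\}\varepsilon$ preserves the law of $(\eta,\varepsilon)$. It reverses $\varepsilon^\top Z_*$ and leaves the other two scores unchanged. These are therefore orthogonal to $\varepsilon^\top Z_*$, and uniformly on $\Theta$,
$$V(\theta)^{1/2}=(\mathbb E_\theta\mathcal J)^{1/2}+O(1),\qquad\mathbb E_\theta\mathcal J=\phi\tau^{-2}\operatorname{tr}\{(I-\Pi)B'KB'^\top\}\asymp\Lambda .$$
The gradient of the last expression in $\theta$ is $O(\Lambda)$, so $V(\hat\theta)/\mathbb E\mathcal J\to1$ in probability.

The ratio $\mathcal J/\mathbb E\mathcal J$ is a convex combination of independent $\chi_1^2$ variables. By Theorem 1(a) and (b), its largest weight is bounded away from zero. It thus has mean one, variance bounded below, and bounded fourth moment. Every subsequence has a further subsequence along which the ratio converges in law to a nonconstant variable $R$ with mean one. Along it, Theorem 3 gives
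$$\mathbb P(\kappa_*\in\mathrm{CI}_t)\to\mathbb E\{2\Phi(t\sqrt R)-1\}<2\Phi(t)-1,$$
by strict concavity of $r\mapsto\Phi(t\sqrt r)$. ∎

**Proof of Corollary 1.** By Theorem 4(b), $\mathrm{CI}_t$ has length $O(\Lambda^{-1/2})$ whatever the data. For fixed $\kappa_0$, Fubini's theorem gives $\int\mathbb Q_{\kappa_0}(\kappa\in\mathrm{CI}_t)\,d\kappa\to0$.

Lemma 1 applied to the sites, together with data processing, gives $\mathrm{KL}(\mathbb Q_\kappa\|\mathbb Q_{\kappa_0})\le C$. Hence $\mathbb Q_\kappa(A)\le(C+\log2)/\log\{1/\mathbb Q_{\kappa_0}(A)\}$ for every event $A$. The integrand in the corollary is therefore bounded and tends to zero in measure. ∎

## S3 Technical Lemmas

The first three lemmas do not involve the design. The last two use Assumption 2.

### S3.1 Design-Independent Lemmas

Let $E_y$ be translation by $y$. It is unitary on $G$, commutes with multipliers, and satisfies $E_yP_Y=P_{Y+y}E_y$. Define $U_t$ by $\widehat{U_tg}(\omega)=\hat g(e^{-t}\omega)$. It maps $G_D$ onto $G_{e^{-t}D}$, and $\|U_t\|_{\rm op}\le1+C|t|$ for $|t|\le1$. By convexity, there is $r>0$ such that
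$$D_t+y\subset D\qquad\text{for }0<t\le1,\ |y|\le rt .\tag{S12}$$

**Lemma 1.** *A multiplier $M$ with bounded symbol $b$ satisfies $\|P_DM\|_{\rm HS}^2=\|MP_D\|_{\rm HS}^2\lesssim\int|b|^2$. Consequently, the kernel matrix of any finite subset of $\bar D$ satisfies $\|K^{-1/2}K^{(j)}K^{-1/2}\|_F\lesssim1$ for $j\ge1$.*

*Proof.* Let $(g_k)$ be an orthonormal basis of $G_D$, and let $\chi\in C_c^\infty(\mathbb R^d)$ equal one on $D$. Bessel's inequality gives
$$\sum_k|\hat g_k(\omega)|^2\le\|\chi e^{-i\omega\cdot}\|_H^2\lesssim\langle\omega\rangle^{2\alpha}.$$
Multiply by $|b|^2\hat c_\kappa$ and integrate. For a finite set $Y$, the matrix in the second claim represents $P_YT_jP_Y$ in an orthonormal basis of $G_Y$, and $\int\langle\omega\rangle^{-4}<\infty$ because $d\le3$. ∎

The next proof adapts the idea of Savaré (1998) of gaining half a derivative by comparing energies under inward displacements.

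**Lemma 2 (Splitting).** *For $0<t\le1$, we can write $P_DT=A_1+A_2$, where $A_2$ maps $G$ into $L^2(D)$ and*
$$\|A_1\|_{\rm HS}\lesssim t^{1/2},\qquad\|A_2\|_{{\rm HS}(G\to L^2)}\lesssim t^{1/2-\alpha}.$$

*Proof.* The operator $U_t^{-1}TU_t$ has symbol $b(e^t\omega)=b(\omega)+O(t\langle\omega\rangle^{-2})$. By Lemma 1,
$$\|TP_D\|_{\rm HS}\le\|U_t^{-1}TP_{D_t}U_tP_D\|_{\rm HS}+Ct\le(1+Ct)\|TP_{D_t}\|_{\rm HS}+Ct .$$
For $|y|\le rt$, translation invariance and (S12) then give
$$\|(P_D-P_{D_t+y})T\|_{\rm HS}^2=\|TP_D\|_{\rm HS}^2-\|TP_{D_t}\|_{\rm HS}^2\lesssim t .$$

Put $A=P_{D_t}T$, so that $E_yA=P_{D_t+y}T+P_{D_t+y}T(E_y-I)$. By Lemma 1, the squared Hilbert–Schmidt norm of the last term is $\lesssim\int\langle\omega\rangle^{-4}\min(1,t|\omega|)^2\,d\omega\lesssim t$. Hence
$$\|E_yA-P_DT\|_{\rm HS}^2\lesssim t\qquad\text{for }|y|\le rt .\tag{S13}$$

Let $\psi$ be a smooth probability density supported in $\{|y|<r\}$, and set $A_2=\int\psi(y)E_{ty}A\,dy$. Its values are smooth functions supported in $\bar D$, and (S13) bounds $A_1=P_DT-A_2$. Since $\alpha>1$,
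$$(t\langle\omega\rangle)^{2\alpha}|\hat\psi(t\omega)|^2\lesssim\min(1,t\langle\omega\rangle)^2\lesssim t^2+\int_{|y|\le r}|e^{ity\cdot\omega}-1|^2\,dy .$$
Using (S13) once more,
$$t^{2\alpha}\|A_2\|^2_{{\rm HS}(G\to L^2)}\lesssim t^2\|A\|_{\rm HS}^2+\sup_{|y|\le rt}\|(E_y-I)A\|_{\rm HS}^2\lesssim t.\qquad∎$$

**Lemma 3 (Nondegeneracy at the Boundary).** *For $T=T_{\kappa\lambda}$, there is a quadratic form $Q$ on $G_D$, with $0\le Q(g)\lesssim\|g\|^2$, such that*
$$\|(P_D-P_{D_t})Tg\|^2=tQ(g)+O(t^2\|g\|^2),\qquad0<t\le1 .$$
*Moreover, $Q(g)\gtrsim\|g\|^2$ on a two-dimensional subspace $F\subset G_D$. As $(\kappa,\lambda)$ varies, the constants are uniform and $F$ can be taken from a finite list.*

*Proof. Part 1: The expansion.* For $|t|,|y|\le1$, define
$$\Psi_g(t,y)=\|P_{e^{-t}D+y}Tg\|^2=\sup_{a\in G_D}\big\{2\langle a,\chi f(e^{-t}\cdot+y)\rangle-\|U_ta\|^2\big\},$$
where $f=c_\kappa*Tg$ and $\chi$ is as in Lemma 1. Since $\|f\|_{H^{\alpha+2}}\lesssim\|g\|$, the linear functional of $a$ is represented by a twice continuously differentiable function $w(t,y)\in G_D$. The quadratic term is represented by an operator $J_t$ on $G_D$ that is smooth in $t$ and uniformly positive.

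Thus $\Psi_g=(w,J_t^{-1}w)_G$, and its derivatives up to order two are $O(\|g\|^2)$. The expansion holds with $Q(g)=-\partial_t\Psi_g(0,0)$. Put $Q_i(g)=\partial_{y_i}\Psi_g(0,0)$. By (S12), $\Psi_g(t,y)\le\Psi_g(0,0)$ for $|y|\le rt$, so $r|Q_i|\le Q$.

*Part 2: Rank at most one would force a translation invariance.* Suppose $Q$ has rank at most one. Each form $Q+rQ_i$ is nonnegative and vanishes on the kernel of $Q$, so each $Q_i$ is a multiple of $Q$. As $d\ge2$, some unit vector $v$ satisfies $\sum v_iQ_i=0$.

Now $\Psi_g(0,y)=\|P_DTE_{-y}g\|^2$. Applying $\sum v_iQ_i=0$ to the translates of $g\in C_c^\infty(D)$ shows that $\|P_DTE_{sv}g\|$ is constant in $s$ as long as the support stays in $D$. The same is then true of $\|(I-P_D)TE_{sv}g\|$.

*Part 3: The contradiction.* Take an open ball $O$ with closure in $D$, and $\chi_1\in C_c^\infty(D)$ equal to one near $\bar O$. For $g\in C_c^\infty(O)$, we have $\chi_1Tg\in G_D$. Hence, for every $M$,
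$$\|(I-P_D)Tg\|\le\|(1-\chi_1)Tg\|\le C_M\|g\|_{H^{-M}} .$$
Slide $O$ in direction $v$ until it first touches $\partial D$, at a point $p$. By Part 2, the bound $\|(I-P_D)Tg\|\le C_M\|g\|_{H^{-M}}$ persists on the translated ball. For $g$ supported there and a test function $\psi$ vanishing on $D$,
$$|\langle g,T\psi\rangle|=|\langle(I-P_D)Tg,\psi\rangle|\le C_M\|g\|_{H^{-M}}\|\psi\|_H .$$
Letting $g\to\partial^\gamma\delta_p$ in $H^{-M}$, with $M>|\gamma|+d/2$, gives $|\partial^\gamma T\psi(p)|\le C_\gamma\|\psi\|_H$.

Choose an open half-space $\mathcal H$, with $0$ on its boundary, such that $p+\mathcal H$ misses $D$. For $\psi\in C_c^\infty(\mathcal H)$, put $\psi_\delta=\psi((\cdot-p)/\delta)$, so that $\|\psi_\delta\|_H\lesssim\delta^{-\nu}$. Let $k_0$ be the fundamental solution of $-\nabla^2$. For $|\gamma|>\nu+2$, dominated convergence gives, as $\delta\to0$,
$$\delta^{|\gamma|-2}\partial^\gamma T\psi_\delta(p)=(2\pi)^{-d}\int(i\omega)^\gamma\delta^{-2}b(\omega/\delta)\hat\psi(\omega)\,d\omega\longrightarrow-\alpha(\kappa+\lambda)\,(\partial^\gamma k_0*\psi)(0).$$
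The left side is $O(\delta^{|\gamma|-2-\nu})$, so the limit is zero. Thus $k_0$ is a polynomial on $-\mathcal H$. This is impossible, since $k_0$ is a nonzero multiple of $\log|x|$ or of $|x|^{-1}$.

Therefore $Q$ is positive definite on some two-dimensional subspace. For fixed $g$ and $t$, $\Psi_g(t,0)$ is continuous in $(\kappa,\lambda)$. The expansion is uniform, so $Q(g)$ is continuous too. Compactness gives the finite list and the uniform constant. ∎

### S3.2 Design-Dependent Lemmas

Let $[f]_{s,O}$ be the Sobolev–Slobodeckij seminorm of order $s$ on $O$. Over disjoint sets, the squares of these seminorms sum to at most $C\|f\|_{H^s}^2$. We use the Bramble–Hilbert lemma (Dupont and Scott, 1980): for $s>d/2$ and a ball $O$ of radius $t$, there is a polynomial $p$ of degree less than $s$ such that
$$\sup_O|f-p|\lesssim t^{s-d/2}[f]_{s,O}.\tag{S14}$$
The next lemma collects standard sampling and inverse inequalities.

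**Lemma 4.** *Let $Y$ be $S$ or $X$, and put $a=(\#Y)^{-1/d}$. For $f\in H$, $v\in c_\kappa*G_S$ and $0<\delta\le1$:*

*(i) $|f|_D\lesssim|f|_Y+a^\alpha\|f\|_H$.*

*(ii) $|f|_Y\lesssim\delta^{-d/2}|f|_D+\delta^\nu a^\alpha\|f\|_H$.*

*(iii) If $N/m\to\infty$, then $h^\alpha\|v\|_H\lesssim|v|_S\lesssim|v|_X$. In particular, $B^\top B\gtrsim(N/m)I$ and $K^{1/2}B^\top BK^{1/2}\gtrsim(\Lambda/h)I$.*

*Proof.* Part (i) is the sampling inequality of Arcangéli et al. (2007). It holds on bounded Lipschitz domains for real $\alpha>d/2$ and sufficiently small fill distance.

For (ii), take $t=c\delta a$ with $c$ small. The sets $O_x=x+t(D-x)$, $x\in Y$, are disjoint and lie in $D$. Rescaling the Sobolev embedding on $D$ gives
$$f(x)^2\lesssim t^{-d}\|f\|_{L^2(O_x)}^2+t^{2\nu}[f]_{\alpha,O_x}^2.$$
Averaging over $x$ proves (ii).

For (iii), interpolate $v$ on $S$ by disjoint smooth bumps of width proportional to $h$. This interpolant has $H^k$ norm $\lesssim h^{-k}|v|_S$ for integers $k\ge0$, and hence for $k=\alpha$. Since $v$ is the interpolant of minimal norm, $h^\alpha\|v\|_H\lesssim|v|_S$. Part (ii) with small $\delta$ then gives $|v|_S\lesssim|v|_D$. Finally, (i) gives $|v|_D\lesssim|v|_X+(m/N)^{\alpha/d}|v|_D$, and the last term can be absorbed. ∎

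**Lemma 5 (Coefficient Bounds).** *There is $\delta_0>0$ such that, for every $\mu=\sum a_i\delta_{x_i}$:*

*(i) $h^\nu\|a\|\lesssim h^{-\alpha}|c_\kappa*\mu-f|_D+h^2\|f\|_{H^{\alpha+2}}$ for all $f\in H^{\alpha+2}$.*

*(ii) $\|(I-P_{D_t})\mu\|\lesssim h^\nu\|a\|$ for $t=\delta_0h$.*

*Proof.* Put $t=\delta_0h$, with $\delta_0$ small and fixed below.

(i) A bounded convex domain satisfies a uniform interior cone condition. Hence there are a fixed ball $O$ and rotations $R_i$ such that $x_i+tR_iO\subset D$.

Away from the origin, $|\omega|^{-2\alpha}$ is a nonzero multiple of the Fourier transform of $k(x)=|x|^{2\nu}$, or of $k(x)=|x|^{2\nu}\log|x|$ when $\nu$ is an integer. Since $d\ge2$, $k$ is not a polynomial on any ball. Fix an integer $M>2\alpha+2$. We can then choose $\psi\in C_c^\infty(O)$ that annihilates polynomials of degree less than $M$ and has $\int\psi k\ne0$. Define
$$\psi_i(x)=t^{-d}\psi\{R_i^{-1}(x-x_i)/t\},\qquad A_{ij}=\int\psi_i(x)\,c_\kappa(x-x_j)\,dx .$$

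By rotation invariance and dominated convergence,
$$t^{-2\nu}A_{ii}=(2\pi)^{-d}\int\hat\psi(\omega)(t^2\kappa^2+|\omega|^2)^{-\alpha}\,d\omega$$
converges, uniformly in $\kappa$, to a nonzero multiple of $\int\psi k$.

For $|\gamma|=M$, we have $|\partial^\gamma c_\kappa(x)|\lesssim|x|^{2\nu-M}$. Taylor's theorem gives $|A_{ij}|\lesssim t^M|x_i-x_j|^{2\nu-M}$ for $i\ne j$. The knots are separated and $M-2\nu>d$, so the off-diagonal absolute row and column sums are $\lesssim\delta_0^{M-2\nu}t^{2\nu}$. For small $\delta_0$, it follows that $t^{2\nu}\|a\|\lesssim\|Aa\|$.

Finally, $(Aa)_i=\int\psi_i(c_\kappa*\mu-f)+\int\psi_if$. The supports of the $\psi_i$ lie in disjoint balls in $D$. The Cauchy–Schwarz inequality and (S14) with $s=\alpha+2$ give
$$\|Aa\|\lesssim t^{-d/2}|c_\kappa*\mu-f|_D+t^{\nu+2}\|f\|_{H^{\alpha+2}},$$
which proves (i).

(ii) The left side is the supremum of $\sum a_if(x_i)$ over functions $f$ that vanish on $D_t$ and have $\|f\|_H\le1$. The open balls $O_i$ with centers $x_i$ and radius $qh/2$ are disjoint. For small $\delta_0$, the set $e^{-t}\{(1-t)x_i+tD\}$ lies in $O_i\cap D_t$, and it contains a ball of radius $\gtrsim h$.

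Apply (S14) on $O_i$ with $s=\alpha$. The resulting polynomial is $O(h^\nu[f]_{\alpha,O_i})$ on the smaller ball, where $f=0$, and hence on all of $O_i$. Thus $|f(x_i)|\lesssim h^\nu[f]_{\alpha,O_i}$. Summing squares and applying the Cauchy–Schwarz inequality proves (ii). ∎
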